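\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\no}{\noindent}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\hfill$\Box$\medskip}
\allowdisplaybreaks
\begin{document}

\title{\bf The cost of hierarchical null control with $\eps$-Nash followers for linear parabolic equations with interior degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Yang and Zhang study Stackelberg--Nash null controllability of a one-dimensional parabolic equation with interior degeneracy. They admit arbitrary $L^2$ targets by placing a singular time weight in the costs of the followers. We determine how close one can come to their result without the weight: the state must vanish exactly, but each follower may exceed its optimal cost by $\eps$. We assume that the equation is linear and autonomous, the leader covers the degenerate point, the followers' regions are finite unions of intervals, and their penalties are large. If a follower observes up to an endpoint of its control region, just beyond which no player acts, then the logarithm of the leader's worst-case cost has exact order $\eps^{-1/3}$. If, in addition, there is no potential and this follower observes a neighborhood of its closed control region, then for the constant targets $1$ and $0$ the exact order is $\eps^{-4/21}$.
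\end{abstract}

\no{\bf Key Words.} Interior degeneracy, Stackelberg--Nash strategy, $\eps$-Nash equilibrium, Control cost, Phragm\'en--Lindel\"of principle

\no{\bf 2020 Mathematics Subject Classification.} 93B05; 93B07; 35K65; 91A65.

\section{Introduction and main results}

Fix $T>0$ and write $Q=(0,1)\times(0,T)$. A leader $f$ and two followers $u_1,u_2$, all square integrable, act on nonempty open sets $\omega,\omega_1,\omega_2\subset(0,1)$ through
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+c(x)y=f\chi_\omega+u_1\chi_{\omega_1}+u_2\chi_{\omega_2}&\text{in }Q,\\[1mm]
y(0,t)=y(1,t)=0&\text{in }(0,T),\\[1mm]
y(x,0)=y_0(x)&\text{in }(0,1).
\end{array}\right.
\end{equation}
Here $c\in L^\infty(0,1)$ and $y_0\in L^2(0,1)$. The coefficient $a\in C([0,1])$ vanishes at $x_0\in(0,1)$, and is positive and $C^1$ on $[0,1]\setminus\{x_0\}$. As in \cite{GYZ}, it satisfies $(x-x_0)a'\le Ka$, either with $K\in(0,1)$ (weak degeneracy), or with $K\in[1,2)$ and $a\in W^{1,\infty}(0,1)$ (strong degeneracy). Follower $i$ observes the state on a nonempty open set $O_{i,d}\subset(0,1)$.

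\medskip
\no{\bf Condition 1} $x_0\in\omega$, $\omega\cap\omega_i=\emptyset$, and $\omega_i$, $O_{i,d}$ are finite unions of intervals $(i=1,2)$.

\no{\bf Condition 2} For some $x_*$ and $\ell>0$, one of the intervals $(x_*-\ell,x_*)$, $(x_*,x_*+\ell)$ lies in $\omega_1\cap O_{1,d}$, and the other lies in $(0,1)\setminus(\omega\cup\omega_1\cup\omega_2)$.

\medskip
A model case is $a=|x-x_0|^\alpha$ with $0<\alpha<2$, three intervals $\omega\ni x_0$, $\omega_1$, $\omega_2$ with disjoint closures contained in $(0,1)$, and $O_{1,d}=O_{2,d}=(0,1)$. It meets both conditions, as well as the hypotheses of \cite{GYZ} on the coefficient and the regions.

Given $\alpha_i,\mu_i>0$ and targets $y_{i,d}\in L^2(O_{i,d}\times(0,T))$, the followers have the costs
\begin{equation}\label{J}
J_i(f,u_1,u_2)=\frac{\alpha_i}{2}\int_{O_{i,d}\times(0,T)}|y-y_{i,d}|^2dxdt+\frac{\mu_i}{2}\int_{\omega_i\times(0,T)}|u_i|^2dxdt .
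\end{equation}
In \cite{GYZ} the last integrand carries a weight $\sigma^2=\exp\big(C[t(T-t)]^{-4}\big)$, which forces the followers to give up their targets before time $T$. Theorem 1.1 of \cite{GYZ} then asserts null controllability for all $L^2$ targets. We ask how much the followers really have to give up, measured by the unweighted costs (\ref{J}). We use the standard notion of approximate equilibrium (see \cite{Rad}).

\begin{definition}
Given $f$ and $\eps\ge0$, we call $(u_1,u_2)$ an $\eps$-Nash equilibrium pair if
$$J_1(f,u_1,u_2)\le\inf_v J_1(f,v,u_2)+\eps,\qquad J_2(f,u_1,u_2)\le\inf_v J_2(f,u_1,v)+\eps .$$
\end{definition}

\begin{definition}
For data $\mathbf d=(y_0,y_{1,d},y_{2,d})$, let $\cost(\eps;\mathbf d)\in[0,\infty]$ be the infimum of $\|f\|_{L^2(\omega\times(0,T))}$ over all $f$ for which some $\eps$-Nash equilibrium pair gives $y(\cdot,T)=0$. Let $\cost(\eps)$ be the supremum of $\cost(\eps;\mathbf d)$ over all $\mathbf d$ whose three components have $L^2$ norm at most $1$.
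\end{definition}

Thus the leader may recommend any pair from which no follower gains more than $\eps$ by deviating. Our results are the following.

\begin{theorem}\label{T1}
Assume Condition 1, and let $\mu_1,\mu_2$ exceed a constant depending only on $a,c,T,\omega,\alpha_1,\alpha_2$. Then there is $C>0$ such that, for all small $\eps>0$,
$$\cost(\eps)\le\exp\big(C\eps^{-1/3}\big).$$
If Condition 2 also holds, there is $\kappa>0$ such that, for all small $\eps>0$,
$$\cost(\eps)\ge\exp\big(\kappa\eps^{-1/3}\big).$$
\end{theorem}

The targets which give this lower bound depend on $\eps$. The order can also be found for a fixed constant target.

\begin{theorem}\label{T2}
Assume Conditions 1 and 2, $c=0$ and $\overline{\omega_1}\subset O_{1,d}$, with $\mu_1,\mu_2$ as in Theorem \ref{T1}. Let $\mathbf d=(y_0,1,0)$ with $y_0\in L^2(0,1)$. Then there are $\kappa,C>0$ such that, for all small $\eps>0$,
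$$\exp\big(\kappa\eps^{-4/21}\big)\le\cost(\eps;\mathbf d)\le\exp\big(C\eps^{-4/21}\big).$$
In particular, with exact Nash followers no leader achieves $y(\cdot,T)=0$.
\end{theorem}

So the weight in \cite{GYZ} cannot be removed, even in the linear model case with constant targets. The lower bounds cover every way of modifying the followers' behavior. Whether a pair comes from another weight, a terminal penalty or any other device, if it is $\eps$-Nash for (\ref{J}) the leader pays at least the stated amount. The exponents do not depend on $K$, since the leader covers $x_0$. We make no claim about matching bounds for time-dependent potentials or semilinear equations.

Hierarchical control of evolution equations goes back to Lions \cite{Lions}. For the costs (\ref{J}), Stackelberg--Nash null controllability was proved in \cite{AFS,AFGS}, and in \cite{AAF} for boundary degeneracy. These results require targets which decay exponentially as $t\to T$. Weighted follower costs appear, for example, in \cite{HP,GYZ,Loli}. Some restriction is to be expected, because the reachable states of the heat equation are holomorphic away from the control; see \cite{DE1,HO}, and \cite{Glass} for the cost of reaching them. The closest quantitative results known to us concern the cost of approximate controllability \cite{FZ,LL}. There the error lies in the final state, whereas here it lies in a source confined to $\omega_1\cup\omega_2$. We know of no earlier bound for $\cost(\eps)$.

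The exponents come from the corner $(x_*,T)$ of a follower's cylinder. The leader can control up to a time layer of width $h$ at cost $e^{C/h}$, and the ordinary Poincar\'e inequality on this layer would give $\exp(C\eps^{-1/2})$. For approximate solutions of the equation, without lateral boundary conditions, we improve the Poincar\'e constant from $h$ to $h^{3/2}$ (Lemma \ref{key}). This is a quantitative relative of backward uniqueness in a half-space \cite{ESS}. Both it and the lower bounds rest on harmonic measure in a quadrant of the Laplace variable. The Phragm\'en--Lindel\"of principle was applied to sharp observability estimates in \cite{DE2}, and our sampling step is in the spirit of \cite{DS}. No estimate from \cite{GYZ} is used.

Section 2 contains the technical lemmas, and Section 3 characterizes the $\eps$-Nash equilibrium pairs. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

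\section{Some technical lemmas}

We write $\|\cdot\|_S$ for the $L^2(S)$ norm, and omit $S$ when it is the whole domain of the function. The letters $C$ and $\kappa$ denote large and small positive constants. They depend only on the coefficients, the sets, $T$, $\alpha_i$ and $\mu_i$.

Let $H^1_a$ consist of the $z\in L^2(0,1)$ with $\sqrt a z'\in L^2(0,1)$ and $z(0)=z(1)=0$ which are absolutely continuous on $[0,1]$ (weak case) or locally so away from $x_0$ (strong case). With this form domain, $Az=(az')'-cz$ is self-adjoint and bounded above. Hence solutions of $z_t-Az=g$, $z(0)=z_0$ satisfy
\begin{equation}\label{energy}
\|z\|_{C([0,T];L^2)\cap L^2(0,T;H^1_a)}\le C(\|z_0\|+\|g\|),\qquad \|z_t\|+\|Az\|\le C(\|z_0\|_{H^1_a}+\|g\|).
\end{equation}

An interval $J\subset(0,1)$ is called \emph{regular} if $x_0\notin\overline J$. On such an interval $A$ denotes the differential expression, and interpolation gives
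\begin{equation}\label{interp}
\Lambda^{3/4}\|u\|_{L^\infty(J)}+\Lambda^{1/4}\|u'\|_{L^\infty(J)}\le C\big(\Lambda\|u\|_J+\|Au\|_J\big),\qquad u\in H^2(J),\ \Lambda\ge1 .
\end{equation}
The first lemma is a Combes--Thomas estimate \cite{CT}.

\begin{lemma}\label{CTlem}
Let $J$ be regular and $\kappa_0>0$ small enough. If $|\im\lambda|\ge1$ and $\phi$ is a real Lipschitz function with $|\phi'|\le m(\lambda):=\kappa_0|\im\lambda||\lambda|^{-1/2}$, then
$$|\im\lambda|\,\|e^\phi u\|\le2\|e^\phi(A+\lambda)u\|,\qquad u\in H^2(J)\cap H^1_0(J).$$
\end{lemma}

\pf With $z=e^\phi u$ and $g=e^\phi(A+\lambda)u$,
$$\int_J g\bar z=-\int_Ja|z'|^2+\int_J(\lambda-c+a\phi'^2)|z|^2-2\ii\int_Ja\phi'\im(z'\bar z).$$
Suppose $2\|g\|<|\im\lambda|\|z\|$. The real part gives $\|z'\|\le C|\lambda|^{1/2}\|z\|$. The imaginary part then gives $1\le\frac12+C\kappa_0$, which is false for small $\kappa_0$. \fin

The next lemma is the main tool for the upper bounds.

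\begin{lemma}\label{key}
Let $J$ be regular and $h>0$ small. Let $v\in H^1(0,h;L^2(J))\cap L^2(0,h;H^2(J))$ be real, with $v(\cdot,0)=0$, and put $g=v_t+Av$. Then
\begin{equation}\label{P1}
\|v\|\le C\big(h^{3/2}\|v_t\|+e^{1/h}\|g\|\big).
\end{equation}
If $c=0$, then also
\begin{equation}\label{P2}
\Big|\int_0^h\!\!\int_Jv\,dxdt\Big|\le C\big(h^{21/8}\|v_t\|+e^{1/h}\|g\|\big).
\end{equation}
\end{lemma}

\pf {\it Step 1. The transform.} Let $J=(x_1,x_2)$, $\Lambda=h^{-3/2}$ and
$$N_0=\|v(h)\|_J+e^{1/h}\|g\|,\qquad N_1^2=\int_0^h\big(v(x_1,t)^2+v(x_2,t)^2\big)dt .$$
Define the entire function $F(\lambda)=\int_0^he^{\lambda(h-t)}v(t)dt$, and define $\tilde g$ from $g$ in the same way. Let $b(\lambda)\in\mathbb C^2$ be the pair of values of $F(\lambda)$ at $x_1,x_2$. Then $b(\bar\lambda)=\overline{b(\lambda)}$, and
\begin{gather}
(A+\lambda)F=\tilde g(\lambda)-v(h),\qquad \|\tilde g(\lambda)-v(h)\|\le N_0\quad\text{for }|\lambda|\le h^{-2},\label{Feq}\\
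\max(1,|\re\lambda|^{1/2})\,|b(\lambda)|\le N_1e^{h\max(\re\lambda,0)}.\label{btriv}
\end{gather}

{\it Step 2. Sampling at the eigenvalues.} Let $(k_n^2,e_n)$ be the normalized Dirichlet eigenpairs of $-A$ on $J$, with $e_n'(x_1)>0$. We use only indices with $k_n\ge1$. The Pr\"ufer substitution $e_n=\varrho\sin\vartheta$, $\sqrt a e_n'=k_n\varrho\cos\vartheta$ gives $\vartheta'=k_na^{-1/2}+O(1)$ and $\varrho'/\varrho=O(1)$, with $\vartheta(x_1)=0$ and $\vartheta(x_2)=n\pi$. So, for large $n$,
$$k_n\int_Ja^{-1/2}=n\pi+O(1),\qquad e_n'(x_1)\asymp k_n,\qquad(-1)^ne_n'(x_2)\asymp k_n .$$
Hence the vectors $\nu_n=k_n^{-1}\big((ae_n')(x_1),-(ae_n')(x_2)\big)$ are bounded. By the alternation of signs, $|\det(\nu_n,\nu_{n+1})|\ge\kappa$. Testing (\ref{Feq}) with $e_n$ gives
$$p_n:=k_n|\nu_n\cdot b(k_n^2)|=\big|\big(\tilde g(k_n^2)-v(h),e_n\big)\big|,\qquad\sum_{1\le k_n\le1/h}p_n^2\le CN_0^2 .$$
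For the sum we used Bessel's inequality, the bound $\|\tilde g(k_n^2)\|^2\le he^{2/h}\|g\|^2$, and the fact that there are at most $C/h$ terms.

Let $B\ge2+2\sup_n(k_{n+1}-k_n)$, and let $k\in[k_n,k_{n+1}]$ be large. We compare $b(k^2)$ with $b(k_n^2)$ and $b(k_{n+1}^2)$ by Cauchy's estimate on discs of radius $B/2$. With the determinant bound, this gives
\begin{equation}\label{sample}
|b(k^2)|\le C\Big(\frac{p_n+p_{n+1}}{k}+\frac1B\max_{|k'-k|\le B,\ \im k'\ge0}|b(k'^2)|\Big),
\end{equation}
where $C$ does not depend on $B$.

{\it Step 3. A maximum principle.} Let $\Lambda_1=(Bh)^{-2}$ and
$$P(z)=\frac{z^2}{z+\ii\Lambda_1}=z-\ii\Lambda_1-\frac{\Lambda_1^2}{z+\ii\Lambda_1}.$$
In the closed first quadrant we have $\re P\ge0$, $|P'|\le2$ and $|P|\le|z|^2/\Lambda_1$. There, also, $\re P\ge\frac12\re z$ when $|z|\ge\Lambda_1$. On $\mathcal D=\{\re\lambda\ge-\Lambda,\ \im\lambda\ge0\}$ put $k=\sqrt\lambda$ and
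$$G(\lambda)=\Big(\frac{\Lambda\lambda}{\lambda+2\Lambda}\Big)^{1/2}e^{-2hP(\lambda+\Lambda)}\,b(\lambda),\qquad
H(\lambda)=N_1^2+\sum_{1\le k_n\le1/h}p_n^2\,\frac{\im k+2B}{|k-k_n+2\ii B|^2}.$$
We claim that, for a suitable fixed $B$ and all small $h$,
\begin{equation}\label{GH}
|G|^2\le CH\quad\text{on }\mathcal D.
\end{equation}

We may assume $N_1>0$, since otherwise $G=0$. The square root in $G$ has modulus at most $\min(|\lambda|,\Lambda)^{1/2}$. So (\ref{btriv}) shows that $G$ is bounded, and that $|G|\le eN_1$ on $\partial\mathcal D\setminus[1/h,\Lambda_1]$. In particular $M=\sup_{\mathcal D}|G|^2/H$ is finite. Since $|G|^2$ is subharmonic and $H$ is harmonic, the Phragm\'en--Lindel\"of principle shows that $M$ equals the supremum over $\partial\mathcal D$.

Let $k^2\in[1/h,\Lambda_1]$ with $k\in[k_n,k_{n+1}]$, and let $k'$ be as in (\ref{sample}). If $h^{-1/2}\ge10B$, then $k_{n+1}\le1/h$, $k'^2\in\mathcal D$, and
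$$|k'^2-k^2|\le3Bk\le\min(3/h,\ 3k^2/10).$$
So the scalar factors in $G(k^2)$ and $G(k'^2)$ have comparable moduli, with absolute constants. Harnack's inequality in $\{\im k>-2B\}$ gives $H(k'^2)\le3H(k^2)$. The definition of $H$ gives $p_n^2+p_{n+1}^2\le3BH(k^2)$. Therefore (\ref{sample}) yields
$$|G(k^2)|^2\le C_0(B+B^{-2}M)H(k^2),$$
with $C_0$ independent of $B$. Thus $M\le\max\{e^2,C_0(B+B^{-2}M)\}$. Fixing $B$ with $B^2\ge2C_0$ proves (\ref{GH}).

{\it Step 4. Conclusion.} Let $\lambda=\Lambda e^{\ii\vartheta}$ with $0<\vartheta<\pi$. Then $h|P(\lambda+\Lambda)|\le4h\Lambda^2/\Lambda_1=4B^2$; this is what dictates the choice $\Lambda=h^{-3/2}$. Since $\im k\ge\frac12\Lambda^{1/2}\sin\vartheta$, (\ref{GH}) gives
$$|b(\lambda)|\le C\Lambda^{-1/2}(N_1+\Lambda^{-1/4}N_0)/\sin\vartheta .$$
Using cut-offs of width $\Lambda^{-1/2}$, choose $F_0$ with boundary values $b$ such that $\|F_0\|\le C\Lambda^{-1/4}|b|$ and $\|(A+\lambda)F_0\|\le C\Lambda^{3/4}|b|$. Lemma \ref{CTlem} with $\phi=0$, applied to $F-F_0$, gives
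$$\|F(\lambda)\|\le C(\Lambda^{-1}N_0+\Lambda^{-3/4}N_1)/\sin^2\vartheta .$$
(For $\phi=0$ that lemma holds for every nonreal $\lambda$, by self-adjointness.) The same bound holds at $\bar\lambda$. The maximum principle for $(1-\lambda^2/\Lambda^2)^2F(\lambda)$ now shows that
\begin{equation}\label{Flow}
\|F(\lambda)\|\le C(\Lambda^{-1}N_0+\Lambda^{-3/4}N_1),\qquad|\lambda|\le\Lambda/2 .
\end{equation}

We apply Plancherel's theorem on the imaginary axis. For $|\lambda|\le\Lambda/2$ we use (\ref{Flow}), and elsewhere the identity $\lambda F=\int_0^he^{\lambda(h-t)}v_tdt-v(h)$. The result is
$$\|v\|\le C\big(\Lambda^{-1/2}N_0+\Lambda^{-1/4}N_1+\Lambda^{-1}\|v_t\|\big).$$
We have $\|v(h)\|^2\le2\|v\|\|v_t\|$. By (\ref{interp}) with $\tau\Lambda\ge1$ in place of $\Lambda$,
$$\Lambda^{-1/4}N_1\le C\tau^{1/4}\|v\|+C\tau^{-3/4}\Lambda^{-1}(\|v_t\|+\|g\|).$$
Fixing $\tau$ small and using Young's inequality, we obtain (\ref{P1}).

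Finally let $X=\|v_t\|+\Lambda e^{1/h}\|g\|$. The preceding bounds give $\Lambda\|v\|+\Lambda^{1/2}N_0+\Lambda^{3/4}N_1\le CX$. By (\ref{Flow}), (\ref{Feq}) and (\ref{interp}), $\|F_x\|_{L^\infty}\le C\Lambda^{-3/4}X$ for $|\lambda|\le\Lambda/2$. If $c=0$, we integrate (\ref{Feq}) over $J$ and differentiate at $\lambda=0$:
$$\int_0^h\!\!\int_Jv=\int_0^h\!\!\int_J(h-t)g-\partial_\lambda\big[aF_x\big]_{x_1}^{x_2}\Big|_{\lambda=0}.$$
By Cauchy's estimate the last term has modulus at most $C\Lambda^{-7/4}X=Ch^{21/8}X$. This proves (\ref{P2}). \fin

To decouple the adjoint system we use a classical operator of Vekua \cite{Vek}. Here $\mathcal J_0$ is the Bessel function of order zero.

\begin{lemma}\label{vekua}
For fixed $\rho\ge0$ let $Vu(t)=u(t)-\int_0^t\partial_s\big[\mathcal J_0\big(\sqrt{\rho(t^2-s^2)}\big)\big]u(s)ds$. On $(0,h)$, $h\le1$,
$$\|(V-1)u\|\le Ch^2\|u\|,\qquad\|((V-1)u)'\|\le C\|u\| .$$
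If $u\in H^2(0,h)$ and $u(0)=u'(0)=0$, then $Vu$ has the same properties and $(Vu)''=V(u''-\rho u)$.
\end{lemma}

\pf The kernel is smooth and $O(s)$, which gives the bounds and the regularity. Differentiate in $s$ the classical formula
$$\int_s^\infty e^{-pt}\mathcal J_0\big(\sqrt{\rho(t^2-s^2)}\big)dt=\frac{e^{-s\sqrt{p^2+\rho}}}{\sqrt{p^2+\rho}},\qquad p>0 .$$
After extending $u$ with compact support, we see that the Laplace transform of $Vu$ at $p$ equals that of $u$ at $\sqrt{p^2+\rho}$. The identity follows. \fin

\section{$\eps$-Nash equilibrium}

From now on Condition 1 is in force. For $r_i\in L^2(\omega_i\times(0,T))$ consider the perturbed optimality system
\begin{equation}\label{opt}
\left\{\begin{array}{ll}
y_t-Ay=f\chi_\omega+\sum_i(r_i-\mu_i^{-1}q^i)\chi_{\omega_i},&y(0)=y_0,\\[1mm]
-q^i_t-Aq^i=\alpha_i(y-y_{i,d})\chi_{O_{i,d}},&q^i(T)=0,
\end{array}\right.
\end{equation}
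and its adjoint
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\varphi_t-A\varphi=\sum_i\alpha_i\psi^i\chi_{O_{i,d}},&\varphi(T)=\varphi_T,\\[1mm]
\psi^i_t-A\psi^i=-\mu_i^{-1}\varphi\chi_{\omega_i},&\psi^i(0)=0 .
\end{array}\right.
\end{equation}
For large $\mu_1,\mu_2$, both have unique solutions by (\ref{energy}) and the contraction principle. The solutions depend boundedly, in $C([0,T];L^2)\cap L^2(0,T;H^1_a)$, on the $L^2$ data. For a solution of (\ref{adj}) we abbreviate
$$Y_0=\|\varphi\|_{\omega\times(0,T)},\qquad Y=\|\varphi\|_{\omega_1\times(0,T)}+\|\varphi\|_{\omega_2\times(0,T)}.$$

\begin{proposition}\label{regret}
Every follower pair has the form $u_i=r_i-\mu_i^{-1}q^i|_{\omega_i}$, where $(y,q^1,q^2)$ solves (\ref{opt}). The pair is $\eps$-Nash if $\mu_i\|r_i\|^2\le2\eps$ for $i=1,2$. Conversely, if it is $\eps$-Nash, then $\|r_i\|\le C\sqrt\eps$.
\end{proposition}

\pf Given the pair, define $y$ by (\ref{state}), $q^i$ by the second line of (\ref{opt}), and $r_i=u_i+\mu_i^{-1}q^i|_{\omega_i}$. As a function of $u_i$, the cost $J_i$ is quadratic. Its gradient is $\mu_ir_i$, and its Hessian satisfies $\mu_i\le\mathcal H_i\le C$. So it exceeds its minimum by exactly $\frac12\mu_i^2(\mathcal H_i^{-1}r_i,r_i)$. \fin

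\begin{proposition}\label{dual}
Fix $\mathbf d$ and $N,\delta\ge0$. Suppose that every solution of (\ref{adj}) satisfies
$$\mathcal L(\varphi_T):=(y_0,\varphi(0))-\sum_i\alpha_i\int_{O_{i,d}\times(0,T)}y_{i,d}\psi^i\le NY_0+\delta Y .$$
Then there are $f,r_1,r_2$ with $\|f\|\le N$ and $\|r_i\|\le\delta$ for which $y(T)=0$ in (\ref{opt}).
\end{proposition}

\pf Pairing (\ref{opt}) with (\ref{adj}) gives
$$(y(T),\varphi_T)=\mathcal L(\varphi_T)+\int_{\omega\times(0,T)}f\varphi+\sum_i\int_{\omega_i\times(0,T)}r_i\varphi .$$
The final states produced by such $f,r_i$ form a convex, weakly compact set. On this set the minimum of $(\cdot,\varphi_T)$ is $\mathcal L(\varphi_T)-NY_0-\delta Y\le0$. So the set cannot be strictly separated from $0$, and hence contains $0$. \fin

\section{Carleman estimate and upper bounds for the cost}

By density we may take $\varphi_T\in H^1_a$ in this section. Then (\ref{energy}) justifies the computations below. We first observe the adjoint system away from $t=T$, by a one-dimensional version of the method of Fursikov and Imanuvilov \cite{FI}.

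\begin{proposition}\label{carl}
If $\mu_1,\mu_2$ are large, then $\|\varphi(0)\|\le CY_0$ and, for small $h>0$,
$$\|\varphi\|_{(0,1)\times(0,T-h/2)}+\sum_i\|\psi^i\|_{(0,1)\times(0,T-h/2)}\le e^{C/h}Y_0 .$$
\end{proposition}

\pf In this proof the constants do not depend on $\mu_i$. Choose $d>0$ with $[x_0-2d,x_0+2d]\subset\omega$. Put $\xi=0$ on $[x_0-d,x_0+d]$, and $\xi(x)=|\int_{x_0\pm d}^xa^{-1/2}|$ for $\pm(x-x_0)\ge d$. With $L=\max\xi$ and $M=(2L+2)^2/T$, define
$$\beta=\xi(2L+2-\xi),\quad\theta=\frac1{t(T-t)},\quad\Theta=s(Ms+\beta)\theta,\quad\tilde\Theta=\frac{s(Ms+\beta)}{T(T-t)}.$$
Then $\Theta\ge\tilde\Theta$, and $\Theta-\tilde\Theta$ is bounded for $t\ge T/4$. The choice of $M$ gives
\begin{equation}\label{HJ}
\tilde\Theta_t\ge a\tilde\Theta_x^2 .
\end{equation}

On each component of $\{|x-x_0|>d\}$ we use $\xi$ as coordinate. There $A-\partial_\xi^2$ is a first order operator with bounded coefficients, $\Theta_\xi\ge2s\theta$, and $\Theta_{\xi\xi}=-2s\theta$. Let $\eta$ be smooth, zero near $[x_0-d,x_0+d]$ and equal to $1$ for $|x-x_0|\ge2d$. For $w=e^{-\Theta}\eta\varphi$ we have $e^{-\Theta}(\partial_t+\partial_\xi^2)(\eta\varphi)=S_1+S_2$, where
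$$S_1=w_{\xi\xi}+(\Theta_t+\Theta_\xi^2)w,\qquad S_2=w_t+2\Theta_\xi w_\xi+\Theta_{\xi\xi}w .$$
We integrate by parts. The only boundary term is $\int\Theta_\xi w_\xi^2dt\ge0$ at the outer endpoint, so
\begin{align*}
\iint S_1S_2\,d\xi dt&\ge-\iint\Big[2\Theta_{\xi\xi}w_\xi^2+\big(\tfrac12\Theta_{tt}+2\Theta_\xi\Theta_{\xi t}+2\Theta_\xi^2\Theta_{\xi\xi}\big)w^2\Big]d\xi dt\\
&\ge\iint\big[4s\theta w_\xi^2+(16s^3-Cs^2)\theta^3w^2\big]d\xi dt .
\end{align*}
Fix $s$ so large that the lower order terms are absorbed. With $g=\sum_i\alpha_i\psi^i\chi_{O_{i,d}}$ we get
$$\|e^{-\Theta}\varphi\|\le C\big(Y_0+\|e^{-\Theta}g\|+\|e^{-\Theta}\eta'\varphi_x\|\big).$$

The last term is bounded by a multiple of the other two. To see this, test the equation of $\varphi$ with $\tilde\eta^2e^{-2\Theta}\varphi$, where $\tilde\eta\in C_0^\infty(\omega)$ equals $1$ on the support of $\eta'$, and note that $\theta^2e^{-2\Theta}$ is bounded. For $t\le T/4$ we use (\ref{energy}) backward in time, with a cut-off which varies only on $(T/4,T/2)$. Altogether,
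$$\|\varphi(0)\|+\|e^{-\tilde\Theta}\varphi\|\le CY_0+C\sum_i\|e^{-\tilde\Theta}\psi^i\| .$$
On the other hand, $z=e^{-\tilde\Theta}\psi^i$ satisfies
$$\frac12\frac d{dt}\int_0^1z^2+\int_0^1\big[az_x^2+(\tilde\Theta_t-a\tilde\Theta_x^2+c)z^2\big]=-\frac1{\mu_i}\int_{\omega_i}e^{-\tilde\Theta}\varphi z .$$
By (\ref{HJ}) and Gronwall's lemma, $\|e^{-\tilde\Theta}\psi^i\|\le C\mu_i^{-1}\|e^{-\tilde\Theta}\varphi\|$. For large $\mu_i$ these terms are absorbed. Since $\tilde\Theta\le C/h$ for $t\le T-h/2$, the proposition follows. \fin

\begin{proposition}\label{obs}
If $\mu_1,\mu_2$ are large and $h>0$ is small, then
\begin{equation}\label{O1}
\|\psi^1\|_Q+\|\psi^2\|_Q\le e^{C/h}Y_0+Ch^{3/2}Y .
\end{equation}
If moreover $c=0$ and $\overline{\omega_1}\subset O_{1,d}$, then
\begin{equation}\label{O2}
\Big|\int_{O_{1,d}\times(0,T)}\psi^1\Big|\le e^{C/h}Y_0+Ch^{21/8}Y .
\end{equation}
\end{proposition}

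\pf Let $\zeta(t)\in[0,1]$ be smooth, with $\zeta=0$ for $t\le T-h$, $\zeta=1$ for $t\ge T-h/2$ and $|\zeta'|\le C/h$. Write $D^{-1}=\int_{T-h}^t$ and $U=D^{-1}(\zeta\varphi)$.

Up to finitely many points, $\omega_1\cup\omega_2$ is a finite disjoint union of regular intervals on which all $\chi_{\omega_i}$ and $\chi_{O_{i,d}}$ are constant. On such an interval $J$ put
$$\gamma=\sum_i\alpha_i\chi_{O_{i,d}}\psi^i,\qquad\rho=\sum_i\frac{\alpha_i}{\mu_i}\chi_{O_{i,d}\cap\omega_i},\qquad W=D^{-1}(\zeta\gamma).$$
Then $\rho$ is a constant, and on $Q_J=J\times(T-h,T)$
$$U_t+AU=-W+g_1,\qquad W_t-AW=-\rho U+g_2,$$
where $g_1=D^{-1}(\zeta'\varphi)$ and $g_2=D^{-1}(\zeta'\gamma)$. In particular,
$$A(U_t+W)=-(U_{tt}-\rho U)+\zeta'\varphi-g_2 .$$
Take $V$ from Lemma \ref{vekua}, with time origin $T-h$, and set $v=VU+D^{-1}V(U_t+W)$. Since $D^{-1}V(U_{tt}-\rho U)=(VU)_t$, we find
$$v_t+Av=Vg_1+D^{-1}V(\zeta'\varphi-g_2),\qquad v(T-h)=0 .$$
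By Proposition \ref{carl}, this source has norm at most $e^{C/h}Y_0$. Moreover
$$v-2U=(V-1)U+D^{-1}(V-1)U_t+D^{-1}VW,$$
so Lemma \ref{vekua} gives
\begin{equation}\label{vU}
\|v_t\|_{Q_J}\le CY,\qquad\|v-2U\|_{Q_J}\le Ch^3Y+Ch^2\sum_i\|\psi^i\|_Q .
\end{equation}
Now (\ref{P1}) yields
\begin{equation}\label{Ubound}
\|U\|_{Q_J}\le e^{C/h}Y_0+Ch^{3/2}Y+Ch^2\sum_i\|\psi^i\|_Q .
\end{equation}

Split the source of $\psi^i$ according to $\varphi=(1-\zeta)\varphi+U_t$. The first part contributes at most $e^{C/h}Y_0$ to $\|\psi^i\|_Q$. The second contributes $\|Z_t\|_Q$, where $Z_t-AZ=-\mu_i^{-1}U\chi_{\omega_i}$ and $Z(0)=0$. By (\ref{energy}), $\|Z_t\|_Q\le C\sum_J\|U\|_{Q_J}$. Inserting (\ref{Ubound}) and absorbing its last term proves (\ref{O1}).

For (\ref{O2}), put $p(t)=\int_0^{T-t}e^{sA}\chi_{O_{1,d}}ds$, so that
$$\int_{O_{1,d}\times(0,T)}\psi^1=-\frac1{\mu_1}\int_{\omega_1\times(0,T)}p\,\varphi .$$
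Since $c=0$, the function $e^{sA}\chi_{O_{1,d}}-1$, extended by zero to $s<0$, solves $z_s=Az$ near $\overline{\omega_1}$. By interior regularity for autonomous equations it is smooth in $s$ with values in $L^2(\omega_1)$, and hence flat at $s=0$. Thus $\|p(t)-(T-t)\|_{\omega_1}\le C(T-t)^3$. As $\int_{T-h}^T(T-t)\zeta\varphi\,dt=\int_{T-h}^TU\,dt$, we get
$$\Big|\int_{O_{1,d}\times(0,T)}\psi^1\Big|\le e^{C/h}Y_0+Ch^3Y+C\sum_{J\subset\omega_1}\Big|\int_{Q_J}U\Big| .$$
By (\ref{vU}) and (\ref{O1}), replacing $U$ by $v/2$ costs at most $e^{C/h}Y_0+Ch^3Y$. Then (\ref{P2}) gives (\ref{O2}). \fin

\no{\bf Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}.} Proposition \ref{carl} and Proposition \ref{dual} with $\delta=0$ steer the data $(y_0,0,0)$ to zero with $r_i=0$ and $\|f\|\le C\|y_0\|$. By the linearity of (\ref{opt}), replacing $y_0$ by $0$ therefore changes $\cost(\eps;\mathbf d)$ by at most $C\|y_0\|$. So we may assume $y_0=0$, here and in Section 5.

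By (\ref{O1}), Proposition \ref{dual} applies to all targets of norm at most $1$, with $N=e^{C/h}$ and $\delta=Ch^{3/2}$. By Proposition \ref{regret}, the resulting pair is $\eps$-Nash for $h=\kappa\eps^{1/3}$. For the targets $(1,0)$, (\ref{O2}) allows $\delta=Ch^{21/8}$, and we take $h=\kappa\eps^{4/21}$. \fin

\begin{remark}
The lower bound does need a geometric hypothesis. Suppose $\overline{O_{i,d}}\cap\overline{\omega_i}=\emptyset$ for $i=1,2$. The Davies--Gaffney bound $\|\chi_{O_{i,d}}e^{sA}\chi_{\omega_i}\|\le Ce^{-\kappa/s}$ and Proposition \ref{carl} give $\|\psi^i\|_{O_{i,d}\times(0,T)}\le e^{C/h}Y_0+Ce^{-\kappa/h}Y$. The same argument then shows $\cost(\eps)\le\eps^{-C}$ for small $\eps$.
\end{remark}

\section{Lower bounds for the cost}

Assume Condition 2. After a reflection, $I_+=(x_*,x_*+\ell)$ lies in $\omega_1\cap O_{1,d}$, and no player acts on $I_-=(x_*-\ell,x_*)$. The interval $I=(x_*-\ell,x_*+\ell)$ does not meet $\omega$, so it is regular. In the case of Theorem \ref{T2} we shrink $\ell$ so that $I\subset O_{1,d}$.

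We begin with local modes of the adjoint system.

\begin{lemma}\label{modes}
There is $C_1$ such that, for $\im\lambda\ge C_1$, the problem
\begin{equation}\label{mode}
\left\{\begin{array}{lll}
-(A+\lambda)\Phi=\sum_i\alpha_i\Psi^i\chi_{O_{i,d}}&\text{in }I_+,&\Phi(x_*)=1,\ \Phi(x_*+\ell)=0,\\[1mm]
(\lambda-A)\Psi^i=-\mu_i^{-1}\Phi\chi_{\omega_i\cap I_+}&\text{in }I,&\Psi^i(x_*\pm\ell)=0
\end{array}\right.
\end{equation}
has a unique solution, and it is holomorphic in $\lambda$. With $\phi=m(\lambda)|x-x_*|$,
\begin{equation}\label{modeb}
\|e^\phi\Phi\|\le C\frac{|\lambda|^{3/4}}{\im\lambda},\qquad\|e^\phi\Psi^i\|\le C\frac{|\lambda|^{3/4}}{(\im\lambda)^2}.
\end{equation}
If $\im\lambda/|\lambda|$ is bounded below by a fixed positive number, then
\begin{equation}\label{modec}
\|\Phi'\|_{L^\infty}\le C|\lambda|^{1/2},\qquad|\Phi'(x_*+\ell)|+|(\Psi^i)'(x_*\pm\ell)|\le Ce^{-\kappa|\lambda|^{1/2}} .
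\end{equation}
\end{lemma}

\pf Subtract from $\Phi$ a fixed function with the same boundary values. The Dirichlet resolvents have norm at most $1/\im\lambda$, so a Neumann series gives existence, uniqueness and holomorphy.

For the bounds, subtract instead a cut-off $\eta$ with $\eta(x_*)=1$, supported within $|\lambda|^{-1/2}$ of $x_*$. Then $\|e^\phi\eta\|\le C|\lambda|^{-1/4}$ and $\|e^\phi(A+\lambda)\eta\|\le C|\lambda|^{3/4}$. Lemma \ref{CTlem} gives
$$\im\lambda\,\|e^\phi\Phi\|\le C|\lambda|^{3/4}+C\sum_i\|e^\phi\Psi^i\|,\qquad\im\lambda\,\|e^\phi\Psi^i\|\le C\|e^\phi\Phi\|,$$
and (\ref{modeb}) follows for large $C_1$. For (\ref{modec}), use (\ref{interp}) and the equations, first on $I_+$ and then on the intervals $\ell/2<|x-x_*|<\ell$. \fin

Now let $y_0=0$, $y_{2,d}=0$ and $\|y_{1,d}\|\le\max(1,\sqrt T)$. Suppose that $f$ and an $\eps$-Nash pair, with $\eps\le1$, give $y(T)=0$. Put $N=1+\|f\|$, and let $r_i,q^i$ be as in Proposition \ref{regret}, so that $\|r_i\|\le C\sqrt\eps$. Write $\hat z(\lambda)=\int_0^Te^{-\lambda(T-t)}z(t)dt$, and define
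$$E=E_r-E_d,\qquad E_r(\lambda)=\sum_i\int_{I_+\cap\omega_i}\hat r_i\Phi\,dx,\qquad E_d(\lambda)=\alpha_1\int_{I\cap O_{1,d}}\hat y_{1,d}\Psi^1dx .$$
The leader does not appear in $E$. Nevertheless, the condition $y(T)=0$ forces $E$ to decay in a sector.

\begin{proposition}\label{decay}
There is $\vartheta_0\in(0,\pi/4)$, independent of the data and the controls, such that
$$|E(\lambda)|\le CNe^{-\kappa|\lambda|^{1/2}}\quad\text{in }\Sigma=\{\vartheta_0/4\le\arg\lambda\le\vartheta_0,\ \im\lambda\ge C_1\}.$$
\end{proposition}

\pf By the well-posedness of (\ref{opt}),
$$\|\hat y\|_{H^1(I)}+\|\hat q^i\|_{H^1(I)}+\|q^i(0)\|\le CN\quad\text{for }\re\lambda\ge0 .$$
Since $y(0)=y(T)=0$, we have on $I$
\begin{equation}\label{hat}
-(A+\lambda)\hat y=\sum_i(\hat r_i-\mu_i^{-1}\hat q^i)\chi_{\omega_i},\qquad(\lambda-A)\hat q^i=\alpha_i(\hat y-\hat y_{i,d})\chi_{O_{i,d}}-e^{-\lambda T}q^i(0).
\end{equation}
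In particular $(A+\lambda)\hat y=0$ on $I_-$.

Let $I'$ be the middle third of $I_-$, and let $\eta\in C_0^\infty(I_-)$ equal $1$ near $\overline{I'}$. For imaginary $\lambda$ with $|\lambda|\ge1$, apply Lemma \ref{CTlem} to $\eta\hat y$ with $\phi=m(\lambda)\operatorname{dist}(x,\operatorname{supp}\eta')$. This gives $\|\hat y\|_{I'}\le CNe^{-\kappa|\lambda|^{1/2}}$ on the imaginary axis. The function $e^{\kappa\sqrt\lambda}\hat y$ has order at most $1/2$ in $\{\re\lambda\ge0\}$. By the Phragm\'en--Lindel\"of principle, the same bound holds in this half-plane with a smaller $\kappa$.

For $|\arg\lambda|\le\vartheta_0$ and $|\lambda|\ge1$, put $\mathcal N=\re\lambda\,|\hat y|^2+a|\hat y'|^2$. On $I_-$,
$$|\mathcal N'|=\big|2\re\big((c-\ii\im\lambda)\hat y\,\overline{\hat y'}\big)-a'|\hat y'|^2\big|\le C\big(1+\vartheta_0|\lambda|^{1/2}\big)\mathcal N .$$
Fix $\vartheta_0$ small. Then (\ref{interp}) on $I'$ and Gronwall's lemma give
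\begin{equation}\label{flat}
|\hat y|+|\hat y'|\le CNe^{-\kappa|\lambda|^{1/2}}\quad\text{on }\overline{I_-}.
\end{equation}

Multiply the first equation of (\ref{hat}) by $\Phi$ and integrate over $I_+$. Multiply the second by $\Psi^i$ and integrate over $I$. By (\ref{mode}), the coupling terms on $I_+$ cancel, and
$$E=\big[a(\hat y\Phi'-\hat y'\Phi)\big]_{x_*}^{x_*+\ell}+\sum_i\Big(\big[a\hat q^i(\Psi^i)'\big]_{x_*-\ell}^{x_*+\ell}+e^{-\lambda T}\!\int_Iq^i(0)\Psi^i-\alpha_i\int_{I_-\cap O_{i,d}}\hat y\Psi^i\Big).$$
In $\Sigma$, each term obeys the stated bound by (\ref{modeb}), (\ref{modec}) and (\ref{flat}). \fin

For large $\Lambda$ and $\im w\ge1/2$, put $\lambda(w)=\ii C_1+\Lambda\sqrt w$. Since $2\re\sqrt w\,\im\sqrt w\ge1/2$,
\begin{equation}\label{lam}
\Lambda|w|^{1/2}\le|\lambda|\le C\Lambda|w|^{1/2},\qquad\min(\re\lambda,\im\lambda)\ge\tfrac14\Lambda|w|^{-1/2}.
\end{equation}
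We also have $\|\hat z(\lambda)\|\le(2\re\lambda)^{-1/2}\|z\|$. Together with (\ref{modeb}), this gives
\begin{equation}\label{Er}
|E_r(\lambda(w))|\le C\sqrt\eps\,\Lambda^{-3/4}|w|^2 .
\end{equation}

\begin{lemma}\label{target}
For every large $\Lambda$ there is a real target $y_{1,d}$ of norm $1$ for which
\begin{equation}\label{Ed}
|E_d(\lambda(w))|\le C\Lambda^{-n}|w|^2\quad(\im w\ge\tfrac12),\qquad|E_d(\lambda(\ii))|\ge\kappa\Lambda^{-n},
\end{equation}
with $n=7/4$. Under the hypotheses of Theorem \ref{T2}, the target $y_{1,d}=1$ satisfies (\ref{Ed}) with $n=5/2$.
\end{lemma}

\pf For any target of norm $1$, the upper bound follows from (\ref{modeb}) and (\ref{lam}). For the constant target we use in addition $\hat y_{1,d}=(1-e^{-\lambda T})/\lambda$ and $\|\Psi^1\|_{L^1}\le m(\lambda)^{-1/2}\|e^\phi\Psi^1\|$.

Now let $\lambda=\lambda(\ii)$, so that $\re\lambda\asymp\im\lambda\asymp\Lambda$. By (\ref{modec}), $\re\Phi\ge1/2$ on $(x_*,x_*+\kappa\Lambda^{-1/2})$. Take a bump function $\eta\ge0$ supported there, with $\int\eta\ge\kappa\Lambda^{-1/2}$ and $\|(\lambda-A)\eta\|\le C\Lambda^{3/4}$. Testing the equation of $\Psi^1$ with $\eta$ gives $\|\Psi^1\|_{I_+}\ge\kappa\Lambda^{-5/4}$. Hence $\chi_{I_+}\Psi^1e^{-\lambda(T-t)}$ has $L^2$ norm at least $\kappa\Lambda^{-7/4}$. Its real or its imaginary part, normalized, is the required target.

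If $c=0$, we integrate the equations (\ref{mode}) and use (\ref{modeb}), (\ref{modec}):
$$\lambda\int_I\Psi^1=-\frac1{\mu_1}\int_{I_+}\Phi+O(e^{-\kappa\sqrt\Lambda}),\qquad\lambda\int_{I_+}\Phi=(a\Phi')(x_*)+O(\Lambda^{-5/4}).$$
Testing the equation of $\Phi$ with $\bar\Phi$ gives
$$\im(a\Phi')(x_*)=\im\lambda\,\|\Phi\|^2+O(\Lambda^{-3/2})\ge\kappa\Lambda^{1/2}.$$
So $|\int_I\Psi^1|\ge\kappa\Lambda^{-3/2}$, and $|E_d|\ge\kappa\Lambda^{-5/2}$ for the constant target. \fin

\no{\bf Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}.} Take $n=7/4$ and $n=5/2$, respectively. Define $\Lambda$ by $\sqrt\eps=\kappa_1\Lambda^{3/4-n}$, and choose the target of Lemma \ref{target}. If $\kappa_1$ is a small enough constant, (\ref{Er}) and (\ref{Ed}) show that the holomorphic function
$$\mathcal E(w)=C^{-1}\Lambda^nw^{-2}E(\lambda(w))$$
satisfies $|\mathcal E|\le1$ in $\{\im w>1/2\}$ and $|\mathcal E(\ii)|\ge\kappa$.

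Let $R$ be large and $w_1=Re^{\ii\vartheta_0}$. The map $z(w)=(w-w_1)/(w-\bar w_1-\ii)$ sends this half-plane onto the unit disc, and
$$1-|z(\ii)|^2=\frac{2R\sin\vartheta_0-1}{R^2}\asymp\frac1R .$$
Fix $r_0\in(0,1)$ small, depending only on $\vartheta_0$. If $|z(w)|\le r_0$, then $|w-w_1|\le2r_0R/(1-r_0)$, so $\lambda(w)\in\Sigma$ and $|\lambda(w)|\ge\kappa\Lambda R^{1/2}$. By Proposition \ref{decay},
$$M_0:=\max_{|z(w)|\le r_0}|\mathcal E(w)|\le CN\Lambda^n\exp\big(-\kappa\Lambda^{1/2}R^{1/4}\big).$$
On the other hand, Hadamard's three circles theorem gives
$$\log\kappa\le\log|\mathcal E(\ii)|\le\frac{\log|z(\ii)|}{\log r_0}\log M_0,$$
so that $\log M_0\ge-CR$. Consequently,
$$\log N\ge\kappa\Lambda^{1/2}R^{1/4}-CR-C\log\Lambda .$$
With $R=\kappa_2\Lambda^{2/3}$ and a small constant $\kappa_2$, we obtain $\log N\ge\kappa\Lambda^{2/3}$ for large $\Lambda$.

This holds for every leader $f$ admitted in the definition of $\cost(\eps;\mathbf d)$. For $n=7/4$ we have $\Lambda\asymp\eps^{-1/2}$, so $\Lambda^{2/3}\asymp\eps^{-1/3}$. For $n=5/2$ we have $\Lambda\asymp\eps^{-2/7}$, so $\Lambda^{2/3}\asymp\eps^{-4/21}$. Finally, an exact Nash pair is $\eps$-Nash for every $\eps>0$, which gives the last assertion of Theorem \ref{T2}. \fin

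\end{document}
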